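# Query-Optimal Network Dependence Testing via Guided Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of dependence between a network and its nodal attributes, or between two networks on the same nodes, usually read the entire data set. We ask how many of the $n$ nodes must be visited when the sample may be chosen adaptively. For sparse exchangeable graphs with constant expected degree, we attach to each alternative an exponent $\gamma\in(1/2,1]$, determined by the growth of products of diffusion operators. Apart from alternatives that show up in bounded neighborhoods, no sampling design and no test has power with $n^{\gamma-\varepsilon}$ visits. If $\gamma<1$ and a non-degeneracy condition holds, a permutation test based on diffusion distances succeeds with $n^{\gamma+\varepsilon}$ visits. The optimal diffusion is steered by the attributes, or switches between the two graphs. It can detect dependence with polynomially fewer visits than are needed to detect any structure in either graph alone, and with polynomially fewer than snowball sampling needs. The lower bound rests on an inequality for polynomials in adaptively revealed edges.

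*Keywords:* adaptive sampling, diffusion distance, exchangeable graph, query complexity, random matrix products

## 1 Introduction

Whether the connections in a network are related to other information about its nodes is one of the first questions asked of network data. Fosdick and Hoff (2015) address it within a Gaussian latent factor model, and Gao et al. (2022) test whether the communities of two block models are associated. Lee, Shen and Vogelstein (2017) proposed a model-free approach to both problems: compute diffusion distances on the graph, then apply a distance-based correlation. More recent work treats high-dimensional covariates (Fuchs-Kreiss and Levin, 2025) and several graphs at once (Wen and Szabó, 2026).

These methods start from the full adjacency matrix. The brain network of Lee et al. had millions of nodes, so they tested one component of 95 nodes and left the effect of sub-sampling as an open question. We study the strongest form of that question: *over all ways of exploring the network and all tests, how many nodes must be visited?*

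The difficulty is that a small sample of a sparse graph is almost a forest, and the forest may contain no evidence at all. Two graphs with constant expected degrees, for instance, have the same local limit whether their latent positions are identical or independent. The evidence lies in long cycles. Which cycles are found depends on the sampler, and the sampler may react to everything it has seen.

We show that the answer is $n^{\gamma+o(1)}$ under a non-degeneracy condition, and we identify $\gamma$. Take two block models, each with two equal blocks, mean degree $d_1$ and second eigenvalue $\lambda$, whose labels have correlation $\rho\ne0$. Then
$$\gamma=\frac{\tau}{2\tau-4},\qquad\text{where}\quad d_1\lambda^\tau(1+|\rho|^\tau)=1,$$
provided that $\tau>4$. Otherwise no polynomial saving is possible. For general kernels, the equation for $\tau$ involves all products of the diffusion operators of the graphs and the multiplication operators of the attributes. We assume neither finite rank nor smoothness.

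The closest earlier results concern sublinear algorithms for a single graph. Goldreich and Ron (2002) proved that testing expansion needs $\Omega(\sqrt n)$ queries. Czumaj et al. (2015) test cluster structure by estimating distances between random walk distributions from collisions. Chiplunkar et al. (2018) showed by Fourier analysis that noise of rate $\epsilon$ raises the cost to $n^{1/2+\Theta(\epsilon)}$, without determining the constant in the exponent. For recent work in this direction see Peng and Shen (2026) and Wan and Xu (2026). A single graph without attributes serves here only as the null model, and we claim no novelty for that case. To our knowledge, neither the exponent for dependence testing nor the polynomial gain from guiding the sample was known.

Section 2 defines the model and the exponent. Section 3 gives the test and the main results. Section 4 evaluates the exponent in examples, and Section 5 concludes. All proofs are in Appendix A.

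## 2 Preliminaries

### 2.1 Exchangeable Graphs and Crawls

Each node $i\in\{1,\dots,n\}$ has a latent position $\xi_i$ with law $\nu$. It also has an attribute $X_i$ in a finite set, with $\mu_x=P(X_i=x)>0$. The pairs $(\xi_i,X_i)$ are i.i.d. There are $L$ undirected graphs on these nodes, called *layers*. Given all the pairs, edges are independent, and in layer $a$
$$P(A^a_{ij}=1\mid \xi,X)=\frac{d_a}{n}\bigl(1+k_a(\xi_i,\xi_j)\bigr).\tag{1}$$
Here $d_a>0$, and $k_a$ is a bounded symmetric measurable kernel. These parameters do not depend on $n$. Write $d=\sum_a d_a$. We consider two problems.

* **Problem I (graph and attributes).** Here $L=1$, and the null hypothesis is that $X_i$ is independent of $\xi_i$.
* **Problem II (two graphs).** Here $L=2$, the attribute is constant, $\xi_i=(\xi_i^1,\xi_i^2)$, and $k_a$ depends only on the $a$-th components. The null hypothesis is that $\xi_i^1$ and $\xi_i^2$ are independent.

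We write $P_1$ for the alternative and $P_0$ for the null model with the same marginals. We write $P_*$ for pure noise, in which every $k_a$ is replaced by zero.

A *query* at a node returns its neighbors in every layer, with the attributes of the node and of these neighbors. A *crawl* is a sequence of queries. Each may be made at any node, and may depend on all earlier answers and on auxiliary randomness. The *transcript* is the list of queries and answers.

### 2.2 Products of Diffusion Operators

Let $K_a$ be the integral operator on $L^2(\nu)$ with kernel $k_a$, and let $\lambda_a=\|K_a\|$. Eigenfunctions with eigenvalue $\pm\lambda_a$ are called *leading*. Their values at $\xi$ are the leading diffusion coordinates of $\xi$ (Coifman and Lafon, 2006). Let $D_x$ denote both the function $P(X=x\mid\xi)/\mu_x$ and multiplication by it, so that $\sum_x\mu_xD_x=I$.

A step along an edge spells a *letter* $(a,x)$, consisting of the layer used and the attribute reached. For a word $w=(a_1,x_1)\cdots(a_m,x_m)$, put
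$$d_w=\prod_{i=1}^m d_{a_i}\mu_{x_i},\qquad M_w=D_{x_m}K_{a_m}\cdots D_{x_1}K_{a_1}.\tag{2}$$
Under the conditions below, a node starts about $d_w$ paths that spell $w$, and $\|M_w\|$ measures how much latent signal each one transmits. Define
$$Z_m(\tau)=\sum_{|w|=m}d_w\|M_w\|^\tau,\qquad \Psi(\tau)=\lim_{m\to\infty}Z_m(\tau)^{1/m}.\tag{3}$$
The limit exists by submultiplicativity. The exponent of the model is
$$\gamma=\frac{\tau_*}{2\tau_*-4},\qquad\text{where}\quad\tau_*=\inf\{\tau\ge4:\Psi(\tau)<1\}.\tag{4}$$
An equation of the form $\Psi(\tau)=1$ also gives the tail index of a random matrix recursion (Kesten, 1973).

A *route* is a nonempty set $\mathcal W$ of words of one length, all beginning in the same layer. Its branching number and mean operator are
$$b=\sum_{w\in\mathcal W}d_w,\qquad \bar M=b^{-1}\sum_{w\in\mathcal W}d_wM_w.\tag{5}$$

## 3 Dependence Testing by Crawling

### 3.1 A Guided Approach

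**Input:** Query access to the data, a query budget, integers $r,j,t$, and a route $\mathcal W$ whose words have length $m$ and begin in layer $a$.

**Step 1: Choose roots.** Query nodes $1,2,\dots$ until $r$ nodes with at least $j$ neighbors in layer $a$ are found. For each such root $u$, choose $j$ of these neighbors at random. They form its frontier $F_u$.

**Step 2: Diffuse along the route.** Run $t$ periods of $m$ rounds each. At the start of a period, the frontier nodes are active and carry the empty word. In each round, query the active nodes. A node seen for the first time inherits the root and word of an active neighbor, with the new letter appended. Ties are broken by a fixed order on triples (root, word, layer). The next active set consists of the new nodes whose words are prefixes of words in $\mathcal W$. At the end of the period, the active nodes with root $u$ become the new $F_u$.

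**Step 3: Compute diffusion distances.** Let $\mathcal U$ be the set of nodes not yet seen, and query the final frontiers. Let $c_u(y)$ count the layer-$a$ edges between $y\in\mathcal U$ and $F_u$. For roots $u\ne v$, set
$$G_{uv}=\sum_{y\in\mathcal U}\frac{c_u(y)c_v(y)}{|F_u||F_v|},\qquad G_{uu}=\sum_{y\in\mathcal U}\frac{c_u(y)(c_u(y)-1)}{|F_u|(|F_u|-1)},$$
and let $\mathbf C_{uv}=(G_{uu}+G_{vv}-2G_{uv})_+^{1/2}$, with $\mathbf C_{uu}=0$. We use one of two statistics:
$$S_{\max}=\max_{u,v}\mathbf C_{uv},\qquad S_{\mathrm{dCov}}=r^{-2}\sum_{u,v}\tilde{\mathbf C}_{uv}\tilde{\mathbf D}_{uv}.$$
Here $\mathbf D_{uv}=1\{X_u\ne X_v\}$, and tildes denote double centering. If a step is undefined or exceeds the budget, the statistic is set to zero.

**Step 4: Permute.** Repeat Steps 1–3 on $\lceil1/\alpha\rceil$ copies of the data. In each copy, the attributes (Problem I) or the nodes of the second graph (Problem II) are relabeled by an independent uniform permutation.

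**Output:** Reject if the original statistic exceeds all the permuted ones.

The test has level $\alpha$ whenever the relabeled object is exchangeable and independent of the other one. This holds for any tuning and does not require model (1). Step 3 is related to the collision estimates of Czumaj et al. (2015) and the sphere comparison of Abbe and Sandon (2015). The new ingredient is the route.

### 3.2 Theoretical Properties

We use two conditions.

**(C1)** For each layer, $K_a\ne0$, $1+k_a\ge c_0>0$, and $\int k_a(\xi,\xi')\,\nu(d\xi')=0$ for all $\xi$.

**(C2)** $K_aD_x1=0$ for all $a$ and $x$.

Condition (C1) says that the expected degree does not depend on the position. Given (C1), condition (C2) is automatic in Problem II and under $P_0$. In Problem I it excludes only an easy case.

**Proposition 1.** *In Problem I, suppose that (C1) holds and (C2) fails. Then $P_1$ and $P_0$ can be distinguished with any prescribed positive error probabilities, using a number of queries that stays bounded as $n\to\infty$.*

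The first main result applies to every crawl and any number of layers.

**Theorem 1.** *Let a model satisfy (C1) and (C2), and let $\gamma$ be its exponent. For any crawl with at most $n^{\gamma-\varepsilon}$ queries, the total variation distance between the laws of the transcript under the model and under $P_*$ tends to zero. This remains true if all $n$ attributes are revealed in advance.*

The next lemma shows that routes come arbitrarily close to this bound.

**Lemma 1.** *Assume (C1) and (C2), and let $\tau\ge4$. The following are equivalent:*

1. *$\tau<\tau_*$;*
2. *$\sup_m Z_m(\tau)/m=\infty$;*
3. *some route has a positive semidefinite mean operator with $b\|\bar M\|^\tau>1$.*

Along such a route, the sampled distances recover a latent geometry.

**Lemma 2.** *Assume (C1) and (C2). Fix $r$, a route beginning in layer $a$, and $s\in(0,1)$ such that $(\bar M/s)^i$ converges in norm to an operator $\Pi$, possibly zero. Put $U(\xi)=K_a\Pi\,k_a(\xi,\cdot)$. Suppose that $t=t(n)$ satisfies*
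$$b^t\le n^{1-\varepsilon},\qquad (bs^2)^t\ge n^{1/2+\varepsilon}.\tag{6}$$
*As $n\to\infty$ and then $j\to\infty$, the pairs $(\xi_u,X_u)$ of the roots are asymptotically i.i.d. from the model. Steps 1–3 use $O(b^t)$ queries with probability tending to one, and*
$$\frac{\sqrt n}{d_as^t}\,\mathbf C_{uv}-\|U(\xi_u)-U(\xi_v)\|\longrightarrow0\quad\text{in probability}.$$
*The same statement holds for the relabeled data of Step 4, with the model taken to be $P_0$.*

Write $\Psi_i,\tau_i,\gamma_i$ for the quantities (3) and (4) under $P_i$.

**Theorem 2.** *In Problem I or II, let $P_1$ satisfy (C1) and (C2). Then $\Psi_0(\tau)=\max_ad_a\lambda_a^\tau$ and $\gamma_1\le\gamma_0$. For all $\varepsilon,\alpha,\beta\in(0,1)$:*

1. *For every test with at most $n^{\gamma_1-\varepsilon}$ queries, the rejection probabilities under $P_1$ and $P_0$ differ by $o(1)$.*
2. *If $\gamma_1<\gamma_0$, the test of Section 3.1 with $S_{\max}$ and suitable tuning uses at most $n^{\gamma_1+\varepsilon}$ queries. It has level $\alpha$, and power at least $1-\beta$ for all large $n$.*
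3. *In Problem I, suppose that $\gamma_1=\gamma_0<1$ and that $X$ is not independent of the vector of leading diffusion coordinates. Then the same holds with $S_{\mathrm{dCov}}$.*

The strict inequality in part 2 holds under weak conditions, and unguided sampling obeys a separate lower bound.

**Corollary 1.** *Under the assumptions of Theorem 2:*

1. *In Problem I, suppose that $d\lambda_1^4\ge1$ and that $K_1(D_x-I)\phi\ne0$ for some $x$ and some leading eigenfunction $\phi$. Then $\gamma_1<\gamma_0$. The second condition holds whenever $E[\phi(\xi)^2\mid X]$ is not constant.*
2. *In Problem II, suppose that $d_1\lambda_1^{\tau_0}=1$ and that, under $P_1$, $K_2\phi\ne0$ for some leading eigenfunction $\phi$ of $K_1$. Then $\gamma_1<\gamma_0$.*
3. *Suppose that $\Psi_1(4)>1$, and put $\gamma_{\rm s}=\log d/\log(d\,\Psi_1(4))$. A snowball sample of $t$ waves from a bounded number of fixed seeds has expected size $O(d^t)$. If $d^t\le n^{\gamma_{\rm s}-\varepsilon}$, every test based on it is asymptotically powerless.*

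If $\gamma_0<1$, the first condition in part 2 can always be met by ordering the two graphs suitably.

### 3.3 Discussions

The following heuristic explains (4). About $y^{-\tau_*}$ paths from a node transmit a signal of size at least $y$. A budget of $Q$ queries therefore buys $Q$ paths of strength $y=Q^{-1/\tau_*}$. Two such bundles meet about $Q^2/n$ times, and the positions of their roots change this count by a relative amount $y^2$. The change is visible when $Q^2y^4\gg n$, that is, when $Q\gg n^\gamma$.

The work in Theorem 1 is to show that nothing does better. Beyond $\sqrt n$ queries a crawl finds polynomially many cycles, and it can use them to decide where to go next. The terms in the usual expansion of the likelihood ratio are then no longer orthogonal. Lemma 5 in the appendix replaces orthogonality. It loses a polylogarithmic factor for each cycle-closing pair but only a factor $1+\delta$ for each forest edge, which preserves the exponent.

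Theorem 1 also applies to each graph separately. When $\gamma_1<\gamma_0$, dependence can therefore be detected at budgets at which no crawl of one graph alone can distinguish it from an Erdős–Rényi graph.

The results have three limits. The level of the test is model-free, but the optimal route depends on the alternative. If $\gamma_1=1$, we prove that no polynomial saving is possible, and not that the full data suffice. If $\gamma_1=\gamma_0<1$ and part 3 of Theorem 2 does not apply, we prove only the lower bound.

## 4 Examples

### 4.1 Two Stochastic Block Models

Let $\xi^1,\xi^2$ be uniform signs with correlation $\rho$, and let $k_a(\xi,\tilde\xi)=\lambda_a\xi^a\tilde\xi^a$ with $0<\lambda_a<1$. Each step in layer $a$ contributes a factor $\lambda_a$ to $\|M_w\|$, and each change of layer contributes $|\rho|$. Hence $\Psi_1(\tau)$ is the largest eigenvalue of
$$\begin{pmatrix}d_1\lambda_1^\tau&|\rho|^\tau d_1\lambda_1^\tau\\ |\rho|^\tau d_2\lambda_2^\tau&d_2\lambda_2^\tau\end{pmatrix}.$$
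For every $\rho\ne0$, Corollary 1 shows that $\gamma_1<\gamma_0$ or $\gamma_1=1$. Thus Theorem 2 determines exactly when a polynomial saving is possible, and its exponent. The same holds for two symmetric block models satisfying (C1), with any numbers of equal blocks and any dependence between the labels. In that case every centered function of a label is a leading eigenfunction.

When the two graphs have the same parameters, we obtain the formula in the introduction. For $d_1=d_2=10$, $\lambda=0.55$ and $\rho=0.95$, it gives $\gamma_1\approx0.855$, whereas $\gamma_0=1$.

In this symmetric case, if $0<|\rho|<1$, then $\log\Psi_1$ is strictly convex and equals $\log d$ at zero. Whenever $\gamma_1<1$, it follows that $\log\Psi_1(4)<(1-4/\tau_1)\log d$. Therefore $\gamma_{\rm s}>\gamma_1$, and snowball sampling is polynomially suboptimal.

### 4.2 Nonlinear Dependence on an Attribute

In Problem I, let $k(\xi,\tilde\xi)=\lambda\phi(\xi)\phi(\tilde\xi)$ with $E\phi^2=1$. Condition (C2) says that $E[\phi\mid X]=0$, and then
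$$\Psi_1(\tau)=d\lambda^\tau\,E\bigl[E(\phi^2\mid X)^\tau\bigr].$$
Suppose that $d\lambda^4>1$. Every alternative in which $X$ depends on $\phi$ falls into one of three classes.

| Dependence of $\phi$ on $X$ | Queries needed |
|---|---|
| Through the conditional mean | $O(1)$ |
| Through the conditional variance, but not the mean | $n^{\gamma_1+o(1)}$, with $\gamma_1<\gamma_0$ |
| Only through higher moments | $n^{\gamma_0+o(1)}$ |

Guidance can also help when $d\lambda^4<1$. Let $\xi$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$, and let $k=0.8\,\xi\tilde\xi$, $X=\xi^2$ and $d=16$. Then $\Psi_1(\tau)=8(0.8)^\tau$, which gives
$$\gamma_1\approx0.637,\qquad\gamma_{\rm s}\approx0.700,\qquad\gamma_0=1.$$

## 5 Conclusion

The cost of testing network dependence from a sub-sample is governed by products of diffusion operators, and is not determined by the spectrum of either graph. Diffusion distances attain the optimal exponent, provided that the diffusion is guided by the object against which the graph is being tested.

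Three questions remain. The first is the degenerate case in which the dependence involves only non-leading coordinates. A crawl might then learn the leading coordinates and use them as attributes. The second is to allow unequal expected degrees, where the forest itself carries information about the positions. The third is to treat continuous attributes, to which our upper bounds apply after binning.

## A Proofs

Constants $c,C>0$ may change from line to line, and depend neither on $n$ nor on the crawl. "W.h.p." means with probability tending to one. "Polylog" denotes a quantity bounded by $(\log n)^C$. After deleting a null set of positions, (C2) holds pointwise.

We first record a decay estimate. Under (C1) and (C2), each $D_xK_a$ maps $L^1$ boundedly into the mean-zero functions in $L^\infty$. On mean-zero functions it acts by the nonnegative kernel $D_x(\xi')(1+k_a(\xi',\xi)-c_0)$, whose integral over $\xi'$ is $1-c_0$. It therefore contracts their $L^1$ norms by this factor, and
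$$\|M_w\|\le C(1-c_0)^{|w|}.\tag{7}$$
Consequently $\Psi(\tau+h)\le(1-c_0)^h\Psi(\tau)$ for $h>0$. Thus $\tau_*<\infty$, with $\Psi<1$ on $(\tau_*,\infty)$ and $\Psi>1$ on $[4,\tau_*)$.

### Proof of Theorem 1

We work under $P_*$, reveal all attributes, and condition on the auxiliary randomness. Let $Q$ be the query budget, $S$ the set of queried nodes, and $p=\max_ad_a/n$.

A *slot* is a pair of nodes together with a layer. A query reveals the remaining slots at its node one at a time, in a fixed order. A node is *discovered* once it is queried or is found adjacent to a queried node. An edge that discovers a node is a *forest edge*, and makes that node a child of the queried node. Every other revealed slot is a *chord*, whether or not it contains an edge. A chord containing an edge is a *collision*. Undiscovered nodes are regarded as isolated vertices of the forest.

W.h.p. all degrees are at most $\log n$, so at most $Q'=Q(1+\log n)$ nodes are discovered.

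Fix an integer $B$ and numbers $\delta,\varepsilon_0\in(0,1)$ such that every word of length $B$ satisfies
$$\theta(w):=(1+\delta)^{4B}\omega(w)\le\tfrac12,\qquad\text{where }\ \omega(w)=\max(\|M_w\|^2,\varepsilon_0).\tag{8}$$
Let $e$ be a forest edge with child $v$. If the depth of $v$ is a multiple of $B$, put $\omega(e)=\omega(w)$, where $w$ is spelled by the last $B$ edges leading to $v$. Otherwise put $\omega(e)=1$. Let $\theta(e)=(1+\delta)^4\omega(e)$.

If $y$ is a descendant of $u$, let $T(y,u)$ be the product of $\theta(e)$ along the path between them. Set $T(u,u)=1$, and set all other entries to zero. By (8), $T(y,u)\le C2^{-\ell/B}$ when the path has length $\ell$.

We need two lemmas.

**Lemma 3.** *Suppose that $Q\max_u\sum_yT(y,u)^2\le n^{1-3\eta}$ w.h.p. under $P_*$, for some $\eta>0$. Then the total variation distance in Theorem 1 tends to zero.*

**Lemma 4.** *Let $g(w)\in[0,1]$ satisfy $\sum_{|w|=B}d_wg(w)\le1/2$. Give a downward forest path whose length is a multiple of $B$ the product of $g$ over its consecutive blocks. W.h.p., the total weight of such paths from each node is at most $C\log n$.*

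Choose $\tau>\tau_*$ with $\tau/(2\tau-4)>\gamma-\varepsilon$. We have $\Psi(\tau)<1$ and (7). Taking $B$ large, and then $\delta,\varepsilon_0$ small, gives both (8) and $\sum_w d_w\theta(w)^{\tau/2}\le1/2$.

Apply Lemma 4 with $g=\theta^{\tau/2}$. Any downward path consists of aligned blocks and two end pieces of fewer than $B$ edges. The degree bound therefore gives $\max_u\sum_yT(y,u)^{\tau/2}\le\text{polylog}$. By Hölder's inequality,
$$Q\max_u\sum_yT(y,u)^2\le Q\,(Q')^{1-4/\tau}\,\text{polylog}\le n^{(\gamma-\varepsilon)(2-4/\tau)}\,\text{polylog}.$$
The last exponent is less than one, so Lemma 3 applies. □

### Proof of Lemma 4

Condition on attributes whose empirical frequencies are close to $\mu$, and fix a node $u$. Consider a branching process in which each individual has a child labeled $(y,a)$ with probability $d_a/n$, independently for all nodes $y$ and layers $a$. That child spells $(a,X_y)$.

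When $u$ or one of its descendants is queried, answer its unrevealed slots using the offspring of the corresponding individual. Each individual is used at most once, so the answers have the correct law. The forest below $u$ is then contained in the branching process.

Let $W$ be the total weight of generation $B$. We have $EW\le2/3$. Also $W$ is at most the size of that generation, whose exponential moments are bounded uniformly in $n$. Hence $Ee^{hW}\le e^{3h/4}$ for $0\le h\le h_0$, with $h_0>0$ fixed.

Let $Y_i$ be the total weight of generations $0,B,\dots,iB$. We claim that $Ee^{hY_i}\le e^{4h}$ for $0\le h\le h_0/4$. This is clear for $i=0$. Since $g\le1$, conditioning on generation $B$ gives
$$Ee^{hY_{i+1}}\le e^h\,Ee^{4hW}\le e^{4h}.$$
Monotone convergence, Markov's inequality and a union bound over $u$ finish the proof. □

### An Inequality for Adaptively Revealed Variables

The next lemma is the main tool for Lemma 3. Martingale inductions of this general kind appear in the Fourier analysis of decision trees (Girish et al., 2021). Here we need a self-normalized form in which selected steps are almost free.

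Let $(A_e)$ be at most $n^3$ independent Bernoulli variables with means $p_e\in[n^{-2},1/4]$. Put $\chi_e=(A_e-p_e)/(1-p_e)$ and $\chi_H=\prod_{e\in H}\chi_e$. The variables are revealed in an adaptive order $e_1,e_2,\dots$, and $R_t=\{e_1,\dots,e_t\}$. For each fixed set $F$ and time $t$, let $\sigma(F,t)\in\{0,\dots,t\}$ be determined by the first $t$ answers.

Let $H=\{e_{s_1},\dots,e_{s_h}\}\subseteq R_t$ with $s_1<\dots<s_h$, and put $s_{h+1}=t+1$. Call $e_{s_i}$ *favored* if
$$s_i=\sigma(\{e_{s_{i+1}},\dots,e_{s_h}\},\,s_{i+1}-1).$$
Let $\iota_t(H)$ be the number of elements that are not favored.

**Lemma 5.** *Let $c_H$ be deterministic with $|c_H|\le e^{n^4}$. Put $\bar c_H=|c_H|+e^{-n^4}$ and $\Lambda=(\log n)^5$. For fixed $\delta\in(0,1)$, w.h.p. and simultaneously for all $t$,*
$$\Bigl(\sum_{H\subseteq R_t}c_H\chi_H\Bigr)^2\le4\sum_{H\subseteq R_t}\Lambda^{1+\iota_t(H)}(1+\delta)^{|H|}\,\bar c_H^{\,2}\prod_{e\in H}(A_e+p_e).\tag{9}$$

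*Proof.* Abbreviate the subscript $e_s$ to $s$. Define recursively
$$f_t^F=c_F+\sum_{s\le t,\ e_s\notin F}\chi_sf_{s-1}^{F\cup e_s},\qquad V_t^F=\Lambda\bar c_F^{\,2}+\sum_{s\le t,\ e_s\notin F}\Lambda_s(A_s+p_s)V_{s-1}^{F\cup e_s},$$
where $\Lambda_s=1+\delta$ if $s=\sigma(F,t)$, and $\Lambda_s=\Lambda$ otherwise. Unrolling shows that $f_t^\emptyset$ is the sum on the left of (9), and that $V_t^\emptyset$ is at most the sum on the right.

Let $Y^F=\max_t|f^F_t|/\sqrt{V^F_t}$ and $q=(\log n)^2$. We prove $\|Y^F\|_q\le1$ by downward induction on $F$. Markov's inequality then gives the lemma. The claim is clear when $F$ contains every index.

Fix $F$ and put $Y=\max_{e\notin F}Y^{F\cup e}$, so that $\|Y\|_q\le n^{3/q}=1+o(1)$. Put $g_s=f_{s-1}^{F\cup e_s}$ and $v_s=V_{s-1}^{F\cup e_s}$, both taken to be zero if $e_s\in F$. These sequences are predictable, and $|g_s|\le Y\sqrt{v_s}$. For an interval $J$ of times, write $\Sigma_J=\sum_{s\in J}(A_s+p_s)v_s$. We claim that
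$$\Xi:=\max_{J:\,\Sigma_J>0}\frac{|\sum_{s\in J}\chi_sg_s|}{\sqrt{\Sigma_J}}\qquad\text{satisfies}\qquad\|\Xi\|_q\le Cq.\tag{10}$$

Fix a starting time $s_0$ and a power of two $z$. Consider the martingale with increments
$$\chi_sg_s\,1\{v_s\le z,\ \Sigma_{[s_0,s-1]}\le z\},\qquad s\ge s_0.$$
Since $\chi_s^2\le A_s+p_s$, the sum of its squared increments is at most $3zY^2$. For $q\ge2$, the $L^q$ norm of the maximal function of a martingale is at most $Cq$ times that of its square function (Burkholder, 1973, with Doob's inequality). Its maximal function $M^*_{s_0,z}$ therefore satisfies $\|M^*_{s_0,z}\|_q\le Cq\sqrt z$.

Suppose that $J$ starts at $s_0$ and $z/2<\Sigma_J\le z$. Any $s\in J$ with $v_s>z$ has $A_s=0$. Such terms contribute at most
$$2Y\sum_{s\in J}p_sv_s/\sqrt z\le2Y\sqrt z.$$
Thus $\Xi\le\sqrt2\max_{s_0,z}(M^*_{s_0,z}/\sqrt z+2Y)$. Every nonzero $\Sigma_J$ lies in $[e^{-3n^4},e^{3n^4}]$, so at most $n^8$ pairs $(s_0,z)$ are needed. Taking their maximum costs a factor $n^{8/q}=1+o(1)$ in $L^q$. This proves (10).

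Now split $f_t^F$ into $c_F$, the term at time $\sigma(F,t)$, and the intervals before and after that time. The Cauchy–Schwarz inequality gives
$$(Y^F)^2\le\frac1\Lambda+\frac{Y^2}{1+\delta}+\frac{2\Xi^2}{\Lambda}.$$
Since $q^2/\Lambda\to0$, the right side has $L^{q/2}$ norm at most one for large $n$, uniformly in $F$. □

### Proof of Lemma 3

It suffices to show that the likelihood ratio $\mathcal L$ of the transcript tends to one in $P_*$-probability. By assumption, w.h.p.
$$Q'\le Q'\max_u\sum_yT(y,u)^2\le n^{1-2\eta}.\tag{11}$$

**Step 1: Expansion.** For a slot $e=(\{u,v\},a)$, write $k_e=k_a(\xi_u,\xi_v)$. If $R$ is the set of revealed slots, averaging $\prod_{e\in R}(1+k_e\chi_e)$ over the positions gives
$$\mathcal L=\sum_{H\subseteq R}c_H\chi_H,\qquad c_H=E\Bigl[\prod_{e\in H}k_e\Bigm|X\Bigr].$$
View $H$ as a multigraph, so that cycles of length two are allowed. By (C2), $c_H=0$ if $H$ has a vertex of degree one. Call a nonempty $H$ without such a vertex a *core*, and let $\kappa\ge1$ be its number of chords.

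Call a vertex of a core *special* if it is an end of a chord, has at least two children in $H$, or has no parent edge in $H$. Every vertex without children in $H$ is an end of a chord. Each of the three types therefore has at most $2\kappa$ members.

The special vertices cut the forest edges of $H$ into at most $6\kappa$ downward segments. Integrate out the interior positions of a segment with letters $w_1,\dots,w_\ell$. The resulting kernel is bounded by $C\|M_{w_2\cdots w_{\ell-1}}\|$, where an empty product is the identity. Split this product into aligned blocks. At most $2B$ letters are left over, and at most two nontrivial factors $\omega(e)\ge\varepsilon_0$ are unused. Hence
$$c_H^2\le C^\kappa\prod_{\text{forest edges }e\in H}\omega(e).\tag{12}$$

**Step 2: Removing the signs.** Apply Lemma 5 conditionally on $X$, with $c_\emptyset$ replaced by zero. Let $\sigma(F,t)$ be the last time up to $t$ at which a forest edge discovers a vertex of degree one in $F$. Let it be zero if there is no such time.

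Suppose that a forest edge $e_{s_i}$ of a core is not favored. Let $v$ be its child, and let $F$ be the set of later slots of the core. There are three cases.

* If $v$ has degree at least two in $F$, it has degree at least three in $H$ and is special.
* If $v$ has degree zero in $F$, another slot of $H$ at $v$ was revealed before $v$ was discovered. That slot is a chord, so $v$ is special.
* If $v$ has degree one in $F$, another vertex of degree one in $F$ is discovered strictly between $s_i$ and $s_{i+1}$. That vertex has a slot of $H$ revealed before its discovery, so it is special.

In each case a special vertex is discovered during $[s_i,s_{i+1})$. These intervals are disjoint, so at most $7\kappa$ slots of $H$ are not favored, chords included.

The terms $e^{-n^4}$ contribute $o(1)$ to (9). Together with (12), this gives w.h.p.
$$(\mathcal L-1)^2\le o(1)+\sum_{\text{cores }H}\ \prod_{\text{forest edges}}(1+\delta)^2\omega(e)\prod_{\text{chords}}\Lambda_1(A_e+p),\tag{13}$$
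where $\Lambda_1$ is polylog.

**Step 3: Collisions are sparse.** We show that w.h.p. every connected set of $h$ revealed edges, of which $l$ are collisions, satisfies
$$l\le C_0\Bigl(1+\frac{h\log\log n}{\log n}\Bigr).\tag{14}$$

Deleting the collisions leaves at most $l+1$ subtrees of the forest, with at most $h+1$ vertices in total. Describe the set by three items: the discovery ranks of the top vertices, the shapes of the subtrees with children numbered in order of discovery, and the $l$ slots among their vertices. On the event of the degree bound we have $l+1\le Q'$, and the number of descriptions is at most
$$\frac{(Q')^{l+1}}{l!}\,(C\log n)^{h+1}\,\frac{(L(h+1)^2)^l}{l!}\le (Q')^{l+1}(C\log n)^{h+1}.$$

When a slot between discovered nodes is about to be revealed, it is already known whether it is one of the described slots. A given description is therefore realized with probability at most $p^l$. By (11), the total probability for given $h,l$ is at most $n^{1-\eta l}(C\log n)^{h+1}$. If (14) fails and $C_0$ is large, this is at most $n^{-4}$. Summing over $h,l\le n\log n$ proves the claim.

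Expand the last product in (13) by marking each chord either *real*, with factor $A_e$, or *virtual*, with factor $p$. Only collisions can be real. For each marked core, choose a maximal family of vertex-disjoint cycles, and let $N(H)$ be its size. Every component of $H$ contains a chosen cycle. So deleting the virtual chords leaves at most $N(H)+2\kappa_{\rm virt}$ components.

Let $\Delta$ be a fixed power of $\log n$, chosen in Step 4. Applying (14) to each component gives, for large $n$,
$$\Delta^{\kappa_{\rm real}}\le\Delta^{C_0(N(H)+2\kappa_{\rm virt})}(1+\delta)^{|H|}.$$
Put $\Lambda_2=4\Lambda_1\Delta^{2C_0}$. Extend $\theta$ to chords by $\theta_{\rm real}=4\Lambda_1/\Delta$ and $\theta_{\rm virt}=\Lambda_2p$. The sum in (13) is then at most
$$\sum_{\text{marked cores }H}\Lambda_2^{N(H)}\prod_{e\in H}\frac{\theta(e)}{1+\delta}.\tag{15}$$
From now on, the weight of a set of marked slots means the product of their $\theta$ values.

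**Step 4: Links.** Write $T=\sum_\ell T_\ell$ according to path length. The columns of each $T_\ell$ have disjoint supports, and its entries decay exponentially in $\ell$. Hence, for $z_y\ge0$ with $\sum_y z_y\le n^3$,
$$\|\mathrm{diag}(\sqrt z)\,T\|\le1+C\log n\,\max_u\Bigl(\sum_yz_yT(y,u)^2\Bigr)^{1/2}.\tag{16}$$
Taking $z=1$ and using (11) gives $\sqrt{Q'}\,\|T\|\le n^{1/2-\eta}\,\text{polylog}$. Undiscovered nodes are isolated, so $\|T^\top\mathbf 1\|\le2\sqrt n$. Therefore
$$p\,\|T^\top\mathbf 1_S\|\,\|T^\top\mathbf 1\|\le n^{-\eta}\,\text{polylog}.\tag{17}$$

Next let $z_y$ be the number of collisions at $y$. For fixed $u$, we have $\sum_yz_yT(y,u)^2=\sum_sA_sg_s$. Here $g_s$ is the sum of $T(\cdot,u)^2$ over the ends of $e_s$ if both are already discovered, and is zero otherwise.

The $g_s$ are bounded and predictable, and $\sum_s p_sg_s\le1$ on the event (11). For a small constant $h>0$, the process $\exp(h\sum A_sg_s-2h\sum p_sg_s)$ is a supermartingale. A union bound gives $\sum_yz_yT(y,u)^2\le C\log n$ for all $u$, w.h.p.

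Let $\mathbf A$ count the collisions between each pair of nodes. Since $|f^\top\mathbf Af|\le\sum_y z_yf_y^2$ for every vector $f$, (16) shows that $\|T^\top\mathbf AT\|\le\text{polylog}$.

A *link* goes down the forest, crosses one marked chord, and goes up the forest. Either forest part may be empty. A *tail* is an upward forest path, possibly empty. The tails from any vertex have total weight at most a constant $C_1\ge1$. Let $\mathbf R$ count the revealed slots between each pair of nodes, and put
$$\mathbf M=C_1T^\top(\theta_{\rm real}\mathbf A+\theta_{\rm virt}\mathbf R)T,\qquad\Gamma=\sum_{i\ge1}\mathbf M^i.$$

Choose $\Delta$ so that $\theta_{\rm real}\le1$ and the real part of $\mathbf M$ has norm $o(1)$. Entrywise, $\mathbf R\le L(\mathbf 1_S\mathbf 1^\top+\mathbf 1\mathbf 1_S^\top)$, so (17) shows that the virtual part also has norm $o(1)$. Thus $\Gamma$ is symmetric and entrywise nonnegative, and $\|\Gamma\|=o(1)$.

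Call a chain of links, with a tail at each junction, an *ear*. The ears from $u$ to $v$ have total weight at most $\Gamma(u,v)$.

Every nonempty node set $V$ contains a node $u$ with $\sum_{v\in V}\Gamma(u,v)\le\|\Gamma\|$. Removing such nodes one at a time orders all nodes. Let each ear be *owned* by its earlier end. Then
$$\text{the ears owned by any one node have total weight at most }\|\Gamma\|.\tag{18}$$

**Step 5: Cycles.** Between consecutive chords, a cycle goes up the forest and then down. It is therefore a closed chain of links. Attach a tail at each junction, and let $\Theta$ be the total weight of all such decorated cycles.

The ways of completing a slot with ends $y,y'$ to a decorated cycle have total weight at most
$$J(y,y')=C_1\bigl(T(I+\Gamma)T^\top\bigr)(y,y').$$
By (17), $p\sum_{e\in R}J(e)\le n^{-\eta}\,\text{polylog}$. The cycles with a virtual chord thus contribute at most $n^{-\eta}\,\text{polylog}$.

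Group the remaining cycles by their last collision. All their vertices, including those on tails, are ends of collisions or ancestors of such ends. They are therefore discovered before the last collision is revealed. So these cycles contribute $\sum_sA_sg'_s$, where $g'_s$ is predictable and $0\le g'_s\le J(e_s)$.

Stop just before $\sum p_sg'_s$ exceeds $n^{-\eta/2}$, which w.h.p. never happens. Markov's inequality then gives $\Theta\le n^{-\eta/4}$ w.h.p.

**Step 6: Summing over cores.** We build each marked core from its chosen cycles. From each junction in turn, follow parent edges of $H$ upward. Stop on reaching a vertex already present, or one whose parent edge is not in $H$. After these tails are added, the current subgraph is *closed upward*: it contains every parent edge in $H$ of its vertices.

If slots remain, one of them touches the current subgraph. Follow unused slots from there until the current subgraph is reached again. This is possible because all degrees are at least two. No new vertex is repeated, since that would give a cycle disjoint from the chosen ones.

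By upward closure, this path cannot begin with an upward step or end with a downward step. Also, no path takes an upward step immediately after a downward step. The path is therefore a chain of links. Add it, together with tails at its junctions as before. This adds an ear and restores upward closure. Repeat until $H$ is exhausted.

Thus $H$ is a slot-disjoint union of $N(H)$ decorated cycles and a collection of ears. The owner of each ear first appeared in an earlier piece, and each piece introduces at most as many vertices as it has slots.

Use the weights $\theta/(1+\delta)$ from (15). Let $\Omega_i$ be the largest total weight, over starting vertices, of systems of ears attached recursively to depth at most $i$. Then $\Omega_0=1$. If $\Omega_i\le1+\delta$, the factors $1/(1+\delta)$ on the slots of an ear pay for everything attached to its new vertices. By (18),
$$\Omega_{i+1}\le\exp(\|\Gamma\|)\le1+\delta.$$
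The same accounting for the decorated cycles bounds (15) by $\exp(\Lambda_2\Theta)-1=o(1)$. By (13), $\mathcal L\to1$ in probability. □

### Proof of Lemma 1

Statement 1 gives $\Psi(\tau)>1$, which implies statement 2.

Assume statement 3, with words of length $m$ and $s=\|\bar M\|$. Jensen's inequality gives
$$Z_{im}(\tau')\ge b^i\|\bar M^i\|^{\tau'}=(bs^{\tau'})^i.\tag{19}$$
Thus $\Psi(\tau')>1$ for some $\tau'>\tau$, which implies statement 1.

It remains to deduce statement 3 from statement 2. (Lower bounds on $\Psi$ from a single finite sum are known for matrices; see Morris, 2016. We need an explicit route.) An *open word* is a word with its last attribute omitted. Its weight $d_w$ omits the last factor $\mu_x$, and its operator is
$$N_w=K_{a_m}D_{x_{m-1}}\cdots D_{x_1}K_{a_1}.$$
Reversing an open word preserves its weight and replaces $N_w$ by $N_w^*$.

Let $\mathcal W_0$ be a set of open words with a common length and first layer. Let $b_0$ be its total weight and $\bar N$ its weighted mean operator. Form a route by concatenating a word of $\mathcal W_0$, any attribute, the reversal of a word of $\mathcal W_0$, and any attribute. Since $\sum_x\mu_xD_x=I$, this route has $b=b_0^2$ and $\bar M=\bar N^*\bar N$. So it suffices to find $\mathcal W_0$ with
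$$b_0\|\bar N\|^\tau>1.\tag{20}$$

The operator of an open word of length $m+2$ has a kernel of the form
$$(\xi',\xi)\mapsto\bigl\langle D_{x'}k_{a'}(\xi',\cdot),\,N_wD_xk_a(\cdot,\xi)\bigr\rangle,$$
where $w$ is open of length $m$. Its operator norm is at most the $L^\tau(\nu\otimes\nu)$ norm of this kernel. Averaging over $a,a',x,x',\xi,\xi'$ therefore yields unit vectors $f,g$ with
$$\sum_{w\text{ open},\ |w|=m}d_w|\langle f,N_wg\rangle|^\tau\ge cZ_{m+2}(\tau).$$

Terms with $|\langle f,N_wg\rangle|\le(1+d)^{-m}$ contribute at most one. Sort the others by first layer, and by the sign and dyadic size of $\langle f,N_wg\rangle$. There are $O(m)$ classes, so one of them satisfies
$$b_0\|\bar N\|^\tau\ge c\,(cZ_{m+2}(\tau)-1)/m.$$
Statement 2 now gives (20) for some $m$. □

### Proof of Lemma 2

Put $\eta=\varepsilon/3$ and $\zeta=n^{-1/2}\log n$. Condition (6) implies
$$bs^4>1,\qquad\sqrt\zeta\le n^{-\eta}s^t,\qquad\sqrt n\,b^{-t}=o(s^{2t}).\tag{21}$$

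**Step 1: Empirical averages.** Let $\mathcal F$ consist of the uniformly bounded functions $1$, $k_l(\xi_z,\cdot)$ and $U(\xi_z)$, over all layers $l$ and nodes $z$. W.h.p.,
$$\Bigl\|\frac1n\sum_{y:X_y=x}f(\xi_y)g(\xi_y)-\mu_x\int fgD_x\,d\nu\Bigr\|\le\zeta\tag{22}$$
for all $x$ and all $f,g\in\mathcal F$. The same holds when $g$ is the $L^2(\nu)$-valued map $\xi\mapsto k_l(\xi,\cdot)$.

To see this, condition on the nodes defining $f$ and $g$. The left side has second moment $O(1/n)$, and changing the data of one other node changes it by $O(1/n)$. The bounded differences inequality (McDiarmid, 1989) gives failure probability $e^{-c(\log n)^2}$, and a union bound applies.

For relabeled data, the joint law of two typical nodes is within $O(1/n)$ of the product law under $P_0$. A transposition also changes the average by $O(1/n)$. The permutation form of the same inequality thus gives (22) for $P_0$.

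Write $\|h\|_n^2=n^{-1}\sum_yh(\xi_y)^2$. If $h$ is a linear combination of members of $\mathcal F$ whose coefficients have absolute sum $N$, then (22) gives
$$\|h\|_n^2=\|h\|^2+O(\zeta N^2).\tag{23}$$

**Step 2: The roots.** By (C1), the layer-$a$ degree of a node is asymptotically Poisson with mean $d_a$, whatever its position and attribute. For fixed $r$ and $j$, the search for roots thus sees at most $\log n$ nodes w.h.p. The roots are asymptotically an i.i.d. sample, and their frontiers are w.h.p. disjoint and unqueried. Given $\xi_u$, the positions in $F_u$ are asymptotically i.i.d. with density $1+k_a(\xi_u,\cdot)$.

For a node set $F$, write $h_F^l=\sum_{z\in F}k_l(\xi_z,\cdot)$. The initial frontiers then satisfy
$$h^a_{F_u}/j=K_ak_a(\xi_u,\cdot)+O_P(j^{-1/2}).\tag{24}$$

**Step 3: One round.** Condition on positions and attributes satisfying (22), and on the crawl so far. Group the nodes found in each round into *classes* by root and word. There are boundedly many classes per round.

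Let $N$ be the number of active nodes. Let $\Sigma$ be the sum of $\|h_F^l\|$ over all layers and all classes so far, including the initial frontiers. Suppose that at most $n^{1-2\eta}$ nodes have been seen.

Unseen nodes join the crawl independently. An unseen node $y$ has no layer-$l$ edge to an active class $F$ with probability
$$\exp\Bigl(-\frac{d_l}n\bigl(|F|+h_F^l(\xi_y)\bigr)+O(N/n^2)\Bigr).$$
By the tie-breaking rule and Taylor expansion, it is assigned to $(F,l)$ with probability
$$\pi+\frac{d_l}nh_F^l(\xi_y)+O\Bigl(\frac N{n^2}\Bigl(1+\sum_{F'\text{ active},\ l'}|h_{F'}^{l'}(\xi_y)|\Bigr)\Bigr),\tag{25}$$
where $\pi=(d_l|F|/n)(1+O(N/n))$ does not depend on $y$.

Let $F^+$ be the class obtained from $F$ by the letter $(l,x)$. Summing (25) over unseen $y$ with $X_y=x$ gives
$$\begin{aligned}E|F^+|&=d_l\mu_x|F|+O(n^{-\eta}N),\\ Eh^{l'}_{F^+}&=d_l\mu_xK_{l'}D_xh^l_F+O\bigl(n^{-\eta}\Sigma+N\sqrt\zeta\bigr).\end{aligned}\tag{26}$$
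We check the second line term by term; the first is similar.

* The term $\pi$ multiplies the sum of $k_{l'}(\xi_y,\cdot)$ over unseen nodes with attribute $x$. By (22) and (C2), this sum has norm $O(n\zeta+\Sigma+\log n)$.
* Summed over all nodes with attribute $x$, the second term of (25) gives the main term up to $O(N\zeta)$, by (22). Omitting the seen nodes costs $O(n^{-\eta}\|h_F^l\|_n)$, by Cauchy–Schwarz.
* That cost and the remainder in (25) are within the stated error, because (23) gives $\|h_{F'}^{l'}\|_n\le\Sigma+CN\sqrt\zeta$ for each active $F'$.

The conditional variances of $|F^+|$ and $h^{l'}_{F^+}$ are $O(N)$.

**Step 4: Iteration.** Write $\bar M=M'K_a$ and $R=K_aM'$. Since $R^i=K_a\bar M^{i-1}M'$, we have $(R/s)^i\to K_a\Pi M'/s$, and in particular $\|R^i\|\le Cs^i$.

For a given root, let $n_i=|F_u|$ and $h_i=h^a_{F_u}$ after $i$ periods. Fix $C_2>\|k_a\|_\infty\sup_i\|(R/s)^i\|$. Suppose that for all roots and all periods so far,
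$$n_i\le2jb^i,\qquad\|h_i\|\le C_2\,j(bs)^i.\tag{27}$$
By Chebyshev's inequality, all fluctuations in the next period are at most $(jb^i)^{2/3}$, except with probability $O((jb^i)^{-1/3})$. During that period $N=O(jb^i)$ and $\Sigma=O(j(bs)^i)$, and at most $n^{1-2\eta}$ nodes have been seen. Composing (26) over the period and using (21) gives
$$\begin{aligned}n_{i+1}&=bn_i+O\bigl(n^{-\eta}jb^i+(jb^i)^{2/3}\bigr),\\ h_{i+1}&=bRh_i+O\bigl(n^{-\eta}j(bs)^i+(jb^i)^{2/3}\bigr).\end{aligned}$$

Since $bs>b^{3/4}>1$, summing the errors yields
$$\Bigl|\frac{n_i}{jb^i}-1\Bigr|+\Bigl\|\frac{h_i}{j(bs)^i}-(R/s)^i\frac{h_0}j\Bigr\|\le C\bigl(i\,n^{-\eta}+j^{-1/3}\bigr),$$
with $C$ independent of $j$. For large $j$ and $n$, this propagates (27) up to $i=t=O(\log n)$. The total failure probability is $O(j^{-1/3})+o(1)$, and the query bound follows.

Use (24) and $\Pi\bar M=s\Pi$. The final frontiers satisfy
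$$g_u:=h^a_{F_u}/|F_u|=s^t\bigl(U(\xi_u)+o_P(1)\bigr)\quad\text{in }L^2(\nu),\tag{28}$$
in the stated order of limits. By (21) and (23), this also holds in $\|\cdot\|_n$.

**Step 5: The distances.** The slots between the final frontiers and $\mathcal U$ are still unrevealed. Conditionally on the past, and also for $u=v$,
$$EG_{uv}=\frac{d_a^2}{n^2}\sum_{y\in\mathcal U}\Bigl[(1+g_u(\xi_y))(1+g_v(\xi_y))+O(b^{-t})\Bigr].$$
The summands of $G_{uv}$ are independent, and each numerator has second moment $O(|F_u||F_v|/n^2)$. Hence $\mathrm{Var}(G_{uv})=O(n^{-1}b^{-2t})$, and
$$\frac n{d_a^2}(G_{uu}+G_{vv}-2G_{uv})=\frac1n\sum_{y\in\mathcal U}(g_u-g_v)(\xi_y)^2+O_P(\sqrt n\,b^{-t}).$$
Now apply (28), (23) and (21). The functions $U(\xi_u)$ are bounded and $|\mathcal U|=n-o(n)$, so the right side equals $s^{2t}(\|U(\xi_u)-U(\xi_v)\|^2+o_P(1))$. □

### Proof of Theorem 2

In Problem I, $D_x=I$ under $P_0$, so $Z_m(\tau)=(d\lambda_1^\tau)^m$. By Jensen's inequality, $Z_m$ is at least this large under $P_1$.

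In Problem II, $K_1K_2=0$ under $P_0$, so only words that stay in one layer contribute. They contribute the same amount under $P_1$.

This proves the formula for $\Psi_0$, and shows that $\Psi_1\ge\Psi_0$ and $\gamma_1\le\gamma_0$.

(1) By Theorem 1, both transcript laws are within $o(1)$ of the law under $P_*$.

(2) Choose $\tau\in(\tau_0,\tau_1)$ and $\gamma'$ such that
$$\frac{\tau}{2\tau-4}<\gamma'<\min(1,\gamma_1+\varepsilon).$$
Take the route given by Lemma 1 for $P_1$, and put $s=\|\bar M\|$. Then $s<1$ by (7), and so $b>1$. Let $t=\lfloor\gamma'\log n/\log b\rfloor$. Since $bs^2\ge b^{1-2/\tau}$ and $\gamma'(1-2/\tau)>1/2$, condition (6) holds for some positive $\varepsilon$.

Under $P_1$, the operator $\bar M$ is compact and positive semidefinite, so $\Pi$ is the projection onto its top eigenspace. Since $\bar M=M'K_a$, we have $K_a\Pi\ne0$. Therefore
$$EU(\xi)=0,\qquad E\|U(\xi)\|^2=\|K_a\Pi K_a\|_{\rm HS}^2>0.$$
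By Lemma 2, there is $c>0$ such that $\sqrt n\,S_{\max}/(d_as^t)>c$ with probability as close to one as desired. For this, take $r$, then $j$, then $n$ large.

Let $\bar M_0$ be the mean operator of the same route under $P_0$. The inequality in (19) holds for any route, and $\Psi_0(\tau)<1$. Hence $\|\bar M_0^i\|\le Cb^{-i/\tau}=o(s^i)$. So Lemma 2 applies to the relabeled data with $\Pi=0$, and each permuted statistic tends to zero on the same scale. The test therefore has the required power, using $O(n^{\gamma'})$ queries.

(3) Take the route of all words of length two. It has $b=d^2$ and $\bar M=K_1^2$ under both models. With $s=\lambda_1^2$ we have $bs^{\tau_0}=1$, so $t$ can be chosen as above with $\tau=\tau_0$. Here
$$U(\xi)=\lambda_1^2\sum_i\phi_i(\xi)\phi_i,$$
where the sum is over an orthonormal basis of leading eigenfunctions.

By Lemma 2, the rescaled statistic approximates a fixed positive multiple of the squared sample distance covariance of $r$ i.i.d. pairs. Each pair consists of the leading coordinates and the indicator vector of the attribute. The pairs come from $P_1$ for the original data and from $P_0$ for the relabeled data.

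For vectors with finite first moments, sample distance covariance converges almost surely, and its limit is zero exactly under independence (Székely et al., 2007, Theorems 2 and 3). Taking $r$ large finishes the proof. □

### Proof of Proposition 1

Choose $x$ with $K_1D_x1\ne0$. Query nodes until $r$ nodes with at least two neighbors are found, and choose two neighbors of each at random. As in Step 2 of the proof of Lemma 2, the resulting pairs are asymptotically independent.

Under $P_1$, both members of a pair have attribute $x$ with limiting probability
$$\mu_x^2\int(1+K_1D_x1)^2\,d\nu=\mu_x^2\bigl(1+\|K_1D_x1\|^2\bigr).$$
Under $P_0$ the probability is $\mu_x^2$. For a large constant $r$, the observed frequency separates the two models. Stopping after a sufficiently large constant number of queries adds an arbitrarily small error. □

### Proof of Corollary 1

(1) Here $d\lambda_1^{\tau_0}=1$ with $\tau_0\ge4$. Normalize $\phi$, and put $g(x)=K_1(D_x-I)\phi$. For i.i.d. attributes, consider
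$$f=\langle\phi,K_1D_{X_{m-1}}K_1\cdots D_{X_1}K_1\phi\rangle.$$
In the orthogonal (Hoeffding) decomposition of $f$, the component indexed by $\{i,i+2\}$ is
$$\pm\lambda_1^{m-2}\langle g(X_i),g(X_{i+2})\rangle.$$
This inner product has a positive second moment, because $g$ is not identically zero. Summing over $i$ gives $Ef^2\ge cm\lambda_1^{2m}$ for $m\ge4$. Hence
$$Z_m(\tau_0)\ge d^m\,E|f|^{\tau_0}\ge cm^{\tau_0/2}\ge cm^2,$$
and Lemma 1 gives $\tau_1>\tau_0$. The last assertion follows from $\langle\phi,g(x)\rangle=\pm\lambda_1(E[\phi^2\mid X=x]-1)$.

(2) Let $\mathcal W_0$ consist of the $m$ open words with operators $K_1^{m-i}K_2^2K_1^i$, for $1\le i\le m$. For normalized $\phi$,
$$b_0=md_1^md_2^2,\qquad|\langle\phi,\bar N\phi\rangle|=\lambda_1^m\|K_2\phi\|^2.$$
Thus $b_0\|\bar N\|^{\tau_0}\ge cm$, and (20) holds with $\tau=\tau_0$ for large $m$. Lemma 1 gives $\tau_1>\tau_0$.

(3) By (C1), the expected number of paths of length $\ell$ from a seed is at most $d^\ell$ under each model. Also $d>1$, since $\Psi_1(4)>1$. The snowball is therefore w.h.p. obtained by a breadth-first crawl with budget $Q=\lceil d^t\log n\rceil$, whose forest has depth at most $t+1$.

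Fix $\psi>\Psi_1(4)$. For either $P_1$ or $P_0$, choose the weights (8) so that $\sum_w d_w\theta(w)^2\le\psi^B/2$. Lemma 4 with $g=\theta^2/\psi^B$ gives, w.h.p.,
$$Q\max_u\sum_yT(y,u)^2\le(d\psi)^t\,\text{polylog}.$$
If $\psi$ is close enough to $\Psi_1(4)$, the right side is at most $n^{1-3\eta}$ for some $\eta>0$. By Lemma 3, both transcript laws are within $o(1)$ of the law under $P_*$. □
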